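# Cubic models built from past iterates raise the local order of Newton's method by only $(3+o(1))/2^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brás, Martínez and Raydan add to Newton's model a separable cubic term whose coefficients come from a secant formula, and they propose to look for better formulas. We determine, asymptotically in the dimension $n$, how much local speed any such formula can provide. Consider a method that evaluates the function, gradient and Hessian at one new point per iteration, with unlimited memory and randomization. We prove that, after a Gaussian analytic perturbation of arbitrarily small amplitude is added to any $C^\infty$ objective, the method almost surely has R-order at most $\omega_n$ at every nondegenerate local minimizer, where $\omega_n^{n+1}=2\omega_n^n+\omega_n+1$. We also construct a method whose local order at nondegenerate minimizers of $C^6$ functions is $\sigma_n$, where $\sigma_n^{n+1}=2\sigma_n^n+3$. Both numbers equal $2+3\cdot2^{-n}+O(n4^{-n})$, and they differ by less than $6\cdot4^{-n}$.

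**Keywords:** Smooth unconstrained minimization, cubic modeling, secant methods, methods with memory, order of convergence, lower bounds.

## 1 Introduction

This paper concerns the local speed of methods for

$$\min_{x\in\mathbb R^n}f(x) \tag{1}$$

that use derivatives up to second order. A local minimizer $z$ is *nondegenerate* if $\nabla^2f(z)$ is positive definite. The *R-order* of a sequence $x_k\to z$ is $\liminf_k|\log\|x_k-z\||^{1/k}$; see, e.g., [7].

Newton's method guarantees order two and discards its past evaluations. A natural way to use them is to estimate the third derivative; see, e.g., [5, 8, 12]. Following [5], Brás, Martínez and Raydan [1] minimize over a box the model

$$\sum_{i=1}^p\Big(b_iy_i+\frac12\lambda_iy_i^2+\frac16\rho_iy_i^3\Big). \tag{2}$$

Here the $\lambda_i$ are the Ritz values of the Hessian on a Lanczos subspace of dimension $p$, and the $b_i$ are the coordinates of the gradient in the Ritz basis. The $\rho_i$ come from two consecutive Hessians. The global analysis in [1] gains nothing from the choice of the $\rho_i$, and that paper closes by proposing better secant approximations of the third-order tensor. We ask how far this can go in terms of local order.

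In one variable, memory helps considerably [10]. Hermite interpolation of $f,f',f''$ gives orders approaching $(3+\sqrt{13})/2$ [9]. For scalar equations, Brent, Winograd and Wolfe [2] found the optimal order with unlimited memory. In several variables, Woźniakowski [13] showed that memory does not raise the order of stationary iterations when the error estimate must hold for arbitrary positions of the stored points. That result does not restrict a method that chooses those positions. The recent barriers in [3] concern the order of a single cycle of evaluations, and Welzel and Hauser [12] prove convergence of secant tensor estimates along uniformly independent steps. We know of no earlier determination, even asymptotically in $n$, of what memory can add to the R-order of second-order methods for (1).

Let $\sigma_n$ and $\omega_n$ be the unique positive solutions of

$$\sigma^{n+1}=2\sigma^n+3,\qquad \omega^{n+1}=2\omega^n+\omega+1. \tag{3}$$

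We prove that no method using one evaluation point per iteration can guarantee an order above $\omega_n$. For each method, the bound holds on almost every perturbation, from a fixed Gaussian family, of any $C^\infty$ function. We also show that order $\sigma_n$ is attained locally at nondegenerate minimizers of $C^6$ functions. Under a genericity condition, the steps that attain it minimize models of the form (2) with $p=n$ and bounded $\rho_i$. Hence the best possible gain over order two is $(3+o(1))2^{-n}$. For $n=1$, our bound is the limiting order $(3+\sqrt{13})/2$ of [9].

Perturbing a function by polynomials that vanish at the iterates is an old device [2], as is the use of Gaussian measures for lower bounds [6, 11]. The new ingredient is a chain of determinant inequalities, which produces the sharp constant 3.

Section 2 proves the lower bound on the error. Section 3 describes the method of order $\sigma_n$ and its separable form. The two orders are compared in Section 4, and Section 5 contains final remarks.

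## 2 Methods with memory and the lower bound

A *method* uses a random seed that is independent of $f$ and may include a starting point. It chooses $x_0$ as a Borel function of the seed. It chooses $x_{k+1}$ as a Borel function of the seed and of

$$f(x_i),\quad\nabla f(x_i),\quad\nabla^2f(x_i),\qquad 0\le i\le k. \tag{4}$$

Every evaluation point counts as an iterate, including rejected trial points. Hessian-vector products at the iterates are free. Thus Algorithm 3.1 of [1] is a method, whatever rule it uses to compute the $\rho_i$ from past evaluations.

Fix a method, a function $f_0\in C^\infty(\mathbb R^n)$, and $\eta>0$. Throughout this section,

$$f=f_0+\eta G,\qquad G(x)=e^{-\|x\|^2}\sum_{\alpha\in\mathbb N^n}\xi_\alpha\frac{x^\alpha}{\alpha!}, \tag{5}$$

where the $\xi_\alpha$ are independent standard Gaussian variables. Almost surely $\xi_\alpha=O(1+|\alpha|)$. Then the series and its derivatives grow at most exponentially, so $G$ is analytic and each of its derivatives is bounded on $\mathbb R^n$.

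The norm of a polynomial is the Euclidean norm of its coefficients. For $k\ge-1$ we use two spaces:

- $V_k^d$ consists of the polynomials of degree at most $d$ that vanish at $x_0,\dots,x_k$.
- $W_k$ consists of the polynomials of degree at most $6k+10$ that vanish, with their first and second derivatives, at $x_0,\dots,x_k$.

Let $z$ be a nondegenerate local minimizer of $f$. Put $H=\nabla^2f(z)$ and $\langle u,v\rangle=u^TH^{-1}v$. Derivatives written without an argument are evaluated at $z$. For polynomials $P_0,\dots,P_j$ and $Q_1,\dots,Q_j$, define

$$\Phi=\det\Big[\,P_a(z),\ \langle\nabla P_a,\nabla Q_1\rangle,\ \dots,\ \langle\nabla P_a,\nabla Q_j\rangle\,\Big]_{a=0}^j, \tag{6}$$

with columns numbered from $0$ to $j$. Set

$$Y_j^d(k)=\max\{|\Phi|:\ P_a,Q_b\in V_k^d,\ \|P_a\|\le1,\ \|Q_b\|\le1\}.$$

In particular, $Y_0^d(k)$ is the largest value at $z$ of a polynomial in the unit ball of $V_k^d$. Keeping it large keeps the iterates away from $z$.

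For smooth $h$, the minimizer $z$ extends to a curve of minimizers of $f+\lambda h$. Along this curve, the derivatives of $z$ and $H$ at $\lambda=0$ are

$$\dot z=-H^{-1}\nabla h,\qquad \dot H=\nabla^2h+\nabla^3f[\dot z]. \tag{7}$$

We write $\dot\Phi_h$ for the resulting derivative of (6), with the polynomials held fixed. It is linear in $h$ and in each polynomial.

We write $u\lesssim v$ if $u\le e^{C(k+2)^2}v$. The constant $C$ may depend on the random outcome, on $z$, and on the exponent $\theta$ below. It does not depend on $k$ or on the polynomials. For polynomials of degree $O(k+2)$ we have $\|PQ\|\lesssim\|P\|\|Q\|$, and derivatives of a fixed order are $\lesssim\|P\|$ on a fixed ball. In particular, $Y_j^d(k)\lesssim1$ for such degrees.

The argument rests on the following observation. A product of three elements of $V_k^d$ is invisible in the data (4), but it moves the minimizer. The motion might be tangent to the zero set of a polynomial whose value we want to keep large. The determinants (6) account for this possibility over $n$ consecutive iterations. Four lemmas lead to Theorem 2.1.

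We use one external result.

**Fact** (Colombini, Jannelli and Spagnolo [4, Lemma 1]). *If $N\ge1$ and $\psi\in C^N[0,1]$ is nonnegative, then $\psi^{1/N}$ is absolutely continuous and*

$$\int_0^1|(\psi^{1/N})'|\le C_N\|\psi\|_{C^N}^{1/N}.$$

The first lemma says that the determinants cannot be much smaller than their sensitivity to invisible perturbations.

**Lemma 2.1** *With probability one, the following holds for every nondegenerate local minimizer $z$ of $f$ and every $\theta\in(0,1)$. Let $k\ge-1$, $0\le j\le n-1$ and $0\le d\le2k+4$. If $P_a,Q_b\in V_{k+1}^d$ and $q\in W_k$ have norm at most one, and $h=e^{-\|x\|^2}q$, then*

$$|\dot\Phi_h|\lesssim Y_j^d(k+1)^\theta.$$

*Proof.* Since $Y_j^d(k+1)\lesssim1$, it suffices to treat $\theta=1-2/N$ with integer $N\ge3$. For an integer $K\ge1$, call $z$ *$K$-regular* for $f$ if

$$\|z\|\le K,\qquad\nabla f(z)=0,\qquad\nabla^2f(z)\succeq I/K,\qquad\|f\|_{C^{N+2}(B(0,K+1))}\le K.$$

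Every nondegenerate local minimizer is $K$-regular for some $K$. We may therefore fix $N$ and $K$. In this proof, $B_k$ denotes deterministic bounds of the form $e^{c(k+2)^2}$, where $c$ depends only on $n,N,K,\eta$ and may change from line to line.

Condition on the seed and the data (4). These determine $x_0,\dots,x_{k+1}$, and hence measurably chosen orthonormal bases of $V_{k+1}^d$ and $W_k$. Take $P_a,Q_b,q$ from these bases.

Each datum is, up to a known constant, a linear measurement of $\xi$. Its coefficient vector lies in $\ell^2$ and is determined by the seed and the earlier data. By successive Gaussian conditioning, the component of $\xi$ orthogonal to these vectors is still standard Gaussian.

Adding $h$ to $f$ adds the vector $v=(\alpha!q_\alpha/\eta)_\alpha$ to $\xi$. This vector is orthogonal to all the measurement vectors, because $q\in W_k$. Thus, conditionally,

$$f=\tilde f+\zeta h,$$

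where $\zeta=\xi^Tv/\|v\|^2$ is Gaussian and independent of $\tilde f$. Its density is at most $\|v\|\le(6k+10)!/\eta\le B_k$. Condition also on $\tilde f$.

Partition $\mathbb R$ into intervals $J$ of a common length $1/B_k$. Choose this length so that $|J|\,\|h\|_{C^{N+2}(B(0,K+1))}$ is smaller than a sufficiently small constant depending on $n,N,K$.

Suppose that $z$ is $K$-regular for $\tilde f+\lambda_0h$, with $\lambda_0\in J$. There is $r=r(n,K)\in(0,1)$ such that, for every $\lambda\in J$, the function $\tilde f+\lambda h$ has Hessian at least $I/(2K)$ on $B(z,r)$. It has exactly one stationary point $z(\lambda)$ in that ball, and this point lies in $B(z,r/2)$. Two such points $z$ within distance $r/2$ of each other give the same curve. Hence a number of curves bounded in terms of $n$ and $K$ contains all the $K$-regular points for all $\lambda\in J$.

Let $\varphi(\lambda)$ be (6) along one of these curves. After rescaling $J$ to $[0,1]$, implicit differentiation gives $\|\varphi\|_{C^N}\le B_k$. Apply the Fact to $\varphi^2$. Since total variation is unchanged by rescaling,

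$$\int_{J\cap\{\varphi\ne0\}}\frac{|\varphi'|}{|\varphi|^\theta}\,d\lambda\le B_k.$$

The set where $\varphi=0$ and $\varphi'\neq0$ is countable. Therefore, for $\Lambda>0$, the subset of $J$ where $|\varphi'|>\Lambda|\varphi|^\theta$ has measure at most $B_k/\Lambda$.

The density of $\zeta$ is unimodal, so the sum of its suprema over the intervals $J$ is at most $1/|J|+2\|v\|$. It follows that

$$\Pr\big\{|\dot\Phi_h|>\Lambda|\Phi|^\theta\text{ at some }K\text{-regular point}\big\}\le B_k/\Lambda. \tag{8}$$

The number of choices of $j$, $d$ and the basis elements is polynomial in $k+2$. So (8) also holds for the union over all these choices.

Take $\Lambda=(k+2)^2B_k$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. For each fixed $k$, letting $\Lambda\to\infty$ in (8) shows that some finite constant works almost surely. Hence $|\dot\Phi_h|\lesssim|\Phi|^\theta\le Y_j^d(k+1)^\theta$ for all $k$ and all basis elements. Multilinearity gives the general case. □

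From now on we fix an outcome for which Lemma 2.1 holds, and a nondegenerate local minimizer $z$.

For $c\in\mathbb R^{j+1}$, let $\Phi_b(c)$ be (6) with column $b$ replaced by $c$. For $u\in\mathbb R^n$, put $c(u)=(\langle\nabla P_a,u\rangle)_{a=0}^j$. The next lemma controls the error terms that arise when (6) is expanded or differentiated.

**Lemma 2.2** *Let $1\le b\le j\le n-1$ and $0\le d\le2k+3$. Put $\pi=Y_0^d(k)$ and $Y=Y_j^{d+1}(k+1)$. If $P_0,\dots,P_j,Q_1,\dots,Q_j\in V_{k+1}^{d+1}$ have norms $\lesssim1$, then*

$$\pi^2|\Phi_b(c)|\lesssim\|c\|\,Y,\qquad \pi|\Phi_b(c(u))|\lesssim\|u\|\,Y. \tag{9}$$

*Proof.* Let $\mu=(\mu_a)$ be the cofactors of column $b$, so that $\Phi_b(c)=\mu^Tc$. Take $E\in V_k^d$ with $\|E\|\le1$ and $E(z)=\pi$. Choose a unit vector $w$ such that

$$w^T(x_{k+1}-z)=0,\qquad\langle w,\nabla Q_{b'}\rangle=0\quad(b'\ne b).$$

This is possible because there are only $j\le n-1$ conditions.

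The polynomial $R(x)=E(x)\,w^T(x-z)$ belongs to $V_{k+1}^{d+1}$ and has norm $\lesssim1$. It satisfies $R(z)=0$ and $\nabla R=\pi w$. Replace both $P_a$ and $Q_b$ by $R$ in (6). Row $a$ then vanishes except in column $b$, and the determinant equals $\pi^2\langle w,w\rangle\mu_a$. Hence $\pi^2\|\mu\|\lesssim Y$, which is the first inequality.

Next let $\tilde P=\sum_a\mu_aP_a$. Then $\|\tilde P\|\lesssim\|\mu\|$ and $\Phi_b(c(u))=\langle\nabla\tilde P,u\rangle$. Replacing only $Q_b$ by $\tilde P$ in (6) gives

$$\langle\nabla\tilde P,\nabla\tilde P\rangle\lesssim\|\mu\|Y.$$

Thus $\pi^2\|\nabla\tilde P\|^2\lesssim Y^2$, and the second inequality follows. □

The following lemma is the central step. It relates a determinant at one iteration to a larger determinant at the preceding iteration.

**Lemma 2.3** *For $k\ge-1$, $0\le j\le n-1$, $0\le d\le2k+3$ and $\theta\in(0,1)$,*

$$Y_0^d(k)\,Y_{j+1}^d(k)\lesssim Y_j^{d+1}(k+1)^\theta. \tag{10}$$

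*Proof.* Define $\pi$, $Y$ and $E$ as in Lemma 2.2 and its proof. We may assume $\pi>0$.

Take $P_0,\dots,P_{j+1}$ and $Q_1,\dots,Q_{j+1}$ attaining $Y_{j+1}^d(k)$. Apply an orthogonal transformation to each list so that all its members except the last vanish at $x_{k+1}$. This preserves the absolute value of the determinant and keeps all norms at most $\sqrt{n+1}$.

Write $P=P_{j+1}$ and $Q=Q_{j+1}$. Both belong to $V_k^d$, so $|P(z)|,|Q(z)|\lesssim\pi$. Let $\Phi$ be the determinant (6) of the remaining polynomials, and put $\Gamma=\Phi_0(c(\nabla Q))$. Expanding the larger determinant along its last row gives

$$Y_{j+1}^d(k)\lesssim\pi|\Gamma|+\sum_{b=1}^j|\Phi_b(c(\nabla Q))|+|\Phi|.$$

By (9) and $\pi\lesssim1$,

$$\pi Y_{j+1}^d(k)\lesssim\pi^2|\Gamma|+Y. \tag{11}$$

Now define

$$h(x)=e^{\|z\|^2-\|x\|^2}\big(1+2z^T(x-z)\big)\Big(E(x)^2Q(x)-\frac{2Q(z)}{3\pi}E(x)^3\Big).$$

Since $3d+1\le6k+10$, we have $h=e^{-\|x\|^2}q$ with $q\in W_k$ and $\|q\|\lesssim1$.

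The product of the first two factors has value one and gradient zero at $z$. Hence $\nabla h=\pi^2\nabla Q$. Every term of $\nabla^2h$ retains an undifferentiated factor $E(z)$ or $Q(z)$, so $\|\nabla^2h\|\lesssim\pi$. By (7),

$$\dot z=-\pi^2H^{-1}\nabla Q,\qquad\|\dot H\|\lesssim\pi.$$

Differentiate $\Phi$ column by column. Column $0$ contributes $-\pi^2\Gamma$. The derivative of column $b\ge1$ is

$$\big(\langle\nabla^2P_a\,\dot z,\nabla Q_b\rangle\big)_{a=0}^j+c(u_b),\qquad u_b=\nabla^2Q_b\,\dot z-\dot HH^{-1}\nabla Q_b.$$

The first vector has norm $\lesssim\pi^2$, and $\|u_b\|\lesssim\pi$. Therefore (9) gives $|\dot\Phi_h+\pi^2\Gamma|\lesssim Y$. By Lemma 2.1, $\pi^2|\Gamma|\lesssim Y^\theta+Y$. Since $Y\lesssim Y^\theta$, inequality (11) implies (10). □

The chain ends at $j=n$, where the determinant factors and can be bounded directly. Define

$$d_k=k+1+\Big\lfloor\frac{k+1}n\Big\rfloor,\qquad\pi_k=Y_0^{d_k}(k).$$

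The sequence $d_k$ is strictly increasing and satisfies

$$k+1\le d_k\le2k+2,\qquad d_{k+i}\le d_k+i+1\ \ (0\le i\le n),\qquad d_{k+n}=d_k+n+1. \tag{12}$$

**Lemma 2.4** *Let $k\ge n$ and $1\ge\varepsilon_0\ge\dots\ge\varepsilon_k>0$, with $\pi_i\ge\varepsilon_i$ for $0\le i\le k$. Put $\Pi_m=\varepsilon_m\varepsilon_{m-1}\cdots\varepsilon_{m-n+1}$. Then*

$$Y_n^{d_k+1}(k)\gtrsim\varepsilon_k\,\Pi_{k-1}\min\{\Pi_k,\ \varepsilon_{k-1}^2\Pi_{k-1}\}, \tag{13}$$

*with a constant independent of the $\varepsilon_i$.*

*Proof.* Choose $E_i\in V_i^{d_i}$ with $\|E_i\|\le1$ and $E_i(z)=\varepsilon_i$. If $P_0=E_k$ and $P_1,\dots,P_n$ vanish at $z$, then

$$\Phi=\frac{\varepsilon_k}{\det H}\,\det(\nabla P_1,\dots,\nabla P_n)\det(\nabla Q_1,\dots,\nabla Q_n). \tag{14}$$

For $m\in\{k-1,k\}$ and a point $\bar x$, choose an orthonormal basis $w_0,\dots,w_{n-1}$ in which $w_i$ is orthogonal to the $i$ vectors $x_m-\bar x,\dots,x_{m-i+1}-\bar x$. Such a basis is obtained by choosing $w_{n-1},w_{n-2},\dots,w_0$ in that order. Let $\mathcal R(m,\bar x)$ be the list

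$$E_{m-i}(x)\,w_i^T(x-\bar x),\qquad0\le i\le n-1.$$

These polynomials belong to $V_m^{d_m+1}$ and vanish at $\bar x$. Their norms are $\lesssim1$ when $\|\bar x-z\|\le1$. For $\bar x=z$, the determinant of their gradients is $\pm\Pi_m$.

Put $y=x_k-z$. Fix $\gamma\in(0,1]$ with $\gamma\gtrsim1$ such that $\gamma\|\nabla E_i\|\le1/(2n)$ for all $i\le k$.

Suppose first that $\|y\|\le\gamma\varepsilon_{k-1}$. The members of $\mathcal R(k-1,x_k)$ belong to $V_k^{d_k+1}$. Their gradients at $z$ have the form $\varepsilon_{k-1-i}(w_i+e_i)$ with $\|e_i\|\le1/(2n)$. The determinant of these gradients therefore has modulus at least $2^{-n}\Pi_{k-1}$. Use this list for the $Q_b$, and $\mathcal R(k,z)$ for $P_1,\dots,P_n$. Then (14) gives $|\Phi|\gtrsim\varepsilon_k\Pi_k\Pi_{k-1}$.

Suppose now that $\|y\|>\gamma\varepsilon_{k-1}$. Transform $\mathcal R(k-1,z)$ orthogonally so that all its members but one vanish at $x_k$. Multiply the remaining member by

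$$\ell(x)=\frac{\|y\|-y^T(x-z)/\|y\|}{1+\|y\|}.$$

This affine function has norm $\lesssim1$, vanishes at $x_k$, and satisfies $\ell(z)\gtrsim\varepsilon_{k-1}$. The new polynomials belong to $V_k^{d_k+1}$ and vanish at $z$. The determinant of their gradients is $\pm\ell(z)\Pi_{k-1}$. Using them for both lists in (14) gives $|\Phi|\gtrsim\varepsilon_k\varepsilon_{k-1}^2\Pi_{k-1}^2$. □

We can now bound the error at every iteration.

**Theorem 2.1** *Fix $n\ge1$, a method, $f_0\in C^\infty(\mathbb R^n)$ and $\eta>0$, and let $f$ be given by (5). With probability one, for every nondegenerate local minimizer $z$ of $f$ and every $t>\omega_n$, there is $A<\infty$ such that*

$$\|x_k-z\|\ge\exp(-At^k)\qquad\text{for all }k\ge0. \tag{15}$$

*In particular, if $x_k\to z$, then the R-order is at most $\omega_n$.*

*Proof.* We first show that no iterate equals $z$. Let $k\ge-1$ and suppose that $z\notin\{x_0,\dots,x_k\}$. A product of affine functions gives $E\in V_k^{k+1}$ with $E(z)\ne0$. Put $R(x)=E(x)w^T(x-z)$ for a unit vector $w$. The choice $P_0=E$, $P_1=Q_1=R$ shows that

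$$Y_0^{k+2}(k)\,Y_1^{k+2}(k)>0.$$

By Lemma 2.3, $Y_0^{k+3}(k+1)>0$, so $x_{k+1}\ne z$. By induction no iterate equals $z$. Since $d_k\ge k+1$, every $\pi_k$ is positive.

Fix $t>\omega_n$, and put

$$S=\frac{t^n-1}{t-1},\qquad\beta=1+S+S(t+1)t^{-n}.$$

The inequality $t^{n+1}>2t^n+t+1$ says that $1+(t+1)t^{-n}<t-1$. Hence $\beta<1+S(t-1)=t^n$. Choose $\theta\in(0,1)$ with $\beta<\theta^nt^n$.

Let $\varepsilon_i=\exp(-At^i)$, so that $\Pi_m=\exp(-ASt^{m-n+1})$. We claim that, for large $A$, we have $\pi_i\ge\varepsilon_i$ for all $i$. Positivity gives this for $i\le2n-1$.

Let $k\ge n$ and assume the claim for $i\le k+n-1$. Define

$$Z_i=Y_{n-i}^{\,d_k+1+i}(k+i),\qquad0\le i\le n.$$

By (12), $Z_n=\pi_{k+n}$, and $Y_0^{d_k+1+i}(k+i)\ge\varepsilon_{k+i}$ for $i<n$. Also $d_k+1+i\le2(k+i)+3$. Lemma 2.3 therefore gives

$$Z_{i+1}^\theta\gtrsim\varepsilon_{k+i}Z_i,\qquad0\le i<n.$$

Since all $\varepsilon_i\le1$, these inequalities imply $\pi_{k+n}^{\theta^n}\gtrsim\Pi_{k+n-1}Z_0$.

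We have $t^n>2t^{n-1}+1$, so the minimum in (13) equals $\Pi_k$. Consequently,

$$\pi_{k+n}^{\theta^n}\gtrsim\Pi_{k+n-1}\,\varepsilon_k\,\Pi_k\,\Pi_{k-1}=\exp(-A\beta t^k).$$

In other words,

$$-\theta^n\log\pi_{k+n}\le A\beta t^k+C(k+2)^2,$$

with $C$ independent of $A$ and $k$. For large $A$, the right side is at most $A\theta^nt^{k+n}$ for every $k$. This closes the induction.

Finally, if $\|x_k-z\|\le1$, the mean value theorem gives $\pi_k\lesssim\|x_k-z\|$. Increasing $A$ once more yields (15). □

The corresponding worst-case statement holds for very well-behaved functions.

**Corollary 2.1** *For every method that takes a starting point as input, there is an analytic function $f$ with $\frac12I\preceq\nabla^2f\preceq2I$ on $\mathbb R^n$, and with each higher derivative bounded, that has the following property. For almost every starting point, and almost surely in the method's own randomness, the conclusion of Theorem 2.1 holds at the minimizer of $f$.*

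*Proof.* Include a Gaussian starting point in the seed, and take $f_0(x)=\|x\|^2/2$. For small $\eta$, the Hessian bounds hold with positive probability. Apply Theorem 2.1 and Fubini's theorem. □

## 3 Separable cubic modeling of nearly optimal order

In this section $f$ is of class $C^6$ near a nondegenerate local minimizer $z$, and $\sigma=\sigma_n\in(2,3]$. The method is Chebyshev's iteration [10] with an estimated third derivative. As in multivariate secant methods [7, 12], the estimate needs uniformly independent directions. We obtain them by displacing each iterate slightly.

### 3.1 Estimating the third derivative

For $k\ge n$ and $1\le i\le n$, put

$$a_i=\|x_{k-i}-x_k\|,\qquad u_i=\frac{x_{k-i}-x_k}{a_i},\qquad F(y)=f\Big(x_k+\sum_{i=1}^ny_iu_i\Big).$$

Let $e_i$ denote the coordinate vectors, and let subscripts on $F$ denote partial derivatives. The stored data give $F$ and its first two derivatives at $0,a_1e_1,\dots,a_ne_n$.

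Put $m=n-1$. We estimate $F_{ijl}(0)$, for $i\le j\le l$, by the following rules. When $n=1$, only rule 4 is used.

1. For $i\le n-2$, set $\tilde F_{ijl}=\big(F_{jl}(a_ie_i)-F_{jl}(0)\big)/a_i$.

2. For $l\in\{m,n\}$, interpolate $s\mapsto F_l(se_m)$ and its first derivative at $0$ and $a_m$ by a cubic. Let $\tilde F_{mml}$ be the second derivative of this cubic at $0$.

3. Set
$$\tilde F_{mnn}=\frac{F_{nn}(a_me_m)-F_{nn}(0)}{a_m}-\frac{a_m}{a_n^2}\Big(F_{mm}(a_ne_n)-F_{mm}(0)-a_n\tilde F_{mmn}\Big).$$

4. Interpolate $s\mapsto F(se_n)$ and its first two derivatives at $0$ and $a_n$ by a quintic. Let $\tilde F_{nnn}$ be the third derivative of this quintic at $0$.

Let $T_k$ be the symmetric tensor with $T_k[u_i,u_j,u_l]=\tilde F_{ijl}$. Rule 1 is a secant equation. The other rules improve the entries that depend only on the two oldest points, and they are responsible for the constant 3.

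**Lemma 3.1** *Suppose that the points lie in a small fixed ball around $z$ and that the matrix $(u_1,\dots,u_n)$ has a uniformly bounded inverse. Suppose also that $a_1\le\dots\le a_n$ and $a_i=O(b^{\sigma^{n-i}})$ for some $b\in(0,1)$. Then $\|T_k-\nabla^3f(x_k)\|=O(b^3)$.*

*Proof.* Since $\sigma>2$, we have $a_n=O(b)$, $a_m=O(b^2)$, and $a_i=O(b^4)$ for $i\le n-2$. By Taylor's theorem and the usual Hermite error estimates, rules 1, 2 and 4 have errors $O(a_i)$, $O(a_m^2)$ and $O(a_n^3)$, respectively.

For rule 3, we have

$$\frac{F_{nn}(a_me_m)-F_{nn}(0)}{a_m}=F_{mnn}(0)+\frac{a_m}2F_{mmnn}(0)+O(a_m^2)$$

and

$$F_{mm}(a_ne_n)-F_{mm}(0)-a_n\tilde F_{mmn}=\frac{a_n^2}2F_{mmnn}(0)+O(a_n^3+a_na_m^2).$$

The fourth derivatives cancel in $\tilde F_{mnn}$. Since $a_m\le a_n$, the remaining error is $O(a_ma_n)=O(b^3)$. Changing basis costs only a bounded factor. □

### 3.2 The algorithm

**Algorithm 3.1**

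Let $v_0,\dots,v_{n-1}$ be a basis of unit vectors, extended by $v_{k+n}=v_k$. Let $x_{-1}$ be a starting point with nonzero gradient. Put $\varepsilon=\|\nabla f(x_{-1})\|^{1/2}$ and $r_k=\varepsilon^{2+\sigma^k}$ for $k\ge0$. Set $k\leftarrow-1$.

Step 1: **evaluate** $f(x_k)$, $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$, and **compute** $\nu_k=-H_k^{-1}g_k$.

Step 2: **if** $k<n$, **set** $T_k=0$; **else compute** $T_k$ as in Section 3.1.

Step 3: **set**

$$x_{k+1}=x_k+\nu_k-\tfrac12H_k^{-1}T_k[\nu_k,\nu_k]+r_{k+1}v_{k+1},$$

**update** $k\leftarrow k+1$, and go to **Step 1**.

The next theorem shows that the prescribed displacement dominates the error at every iteration.

**Theorem 3.1** *Let $f$ be of class $C^6$ near a nondegenerate local minimizer $z$. If $x_{-1}\neq z$ is sufficiently close to $z$, then Algorithm 3.1 is well defined and*

$$\|x_k-z-r_kv_k\|\le\varepsilon^{1/4}r_k\qquad\text{for all }k\ge0. \tag{16}$$

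*In particular, $x_k\to z$ with R-order $\sigma_n$.*

*Proof.* All implied constants below are independent of $k$ and $\varepsilon$. The first Newton step has error $O(\varepsilon^4)$, while $r_0=\varepsilon^3$. This gives (16) for $k=0$.

Assume that (16) holds up to index $k$. If $k<n$, then

$$x_{k+1}-z-r_{k+1}v_{k+1}=O(r_k^2).$$

By (3), $\sigma^k(\sigma-2)\le3/\sigma<3/2$, and so

$$r_k^2/r_{k+1}=\varepsilon^{2-\sigma^k(\sigma-2)}\le\varepsilon^{1/2}.$$

Now let $k\ge n$. Since $r_{i+1}\le\varepsilon r_i$, we have

$$x_{k-i}-x_k=r_{k-i}\big(v_{k-i}+O(\varepsilon^{1/4})\big),\qquad1\le i\le n.$$

Thus Lemma 3.1 applies with $b=\varepsilon^{\sigma^{k-n}}$. Expanding $\nabla f(z)=0$ about $x_k$ gives

$$z=x_k+\nu_k-\tfrac12H_k^{-1}\nabla^3f(x_k)[\nu_k,\nu_k]+O(r_k^3).$$

Therefore

$$x_{k+1}-z-r_{k+1}v_{k+1}=O(r_k^2b^3+r_k^3).$$

By (3), $r_k^2b^3=\varepsilon^2r_{k+1}$. Since $\sigma\le3$, we also have $r_k^3\le\varepsilon^4r_{k+1}$.

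In both cases the error is $O(\varepsilon^{1/2})r_{k+1}$. For small $\varepsilon$, this proves (16) at index $k+1$. □

### 3.3 Separable form of the steps

Generically, these steps can be produced by the model (2) with $p=n$. Only the formula for the cubic coefficients has to change.

**Corollary 3.1** *In the setting of Theorem 3.1, suppose that $\nabla^2f(z)$ has simple eigenvalues and that no $v_i$ is orthogonal to one of its eigenvectors. Then there are $\bar\rho,\bar\delta>0$ with the following property. For $x_{-1}$ sufficiently close to $z$ and every $k\ge n$, there are coefficients $|\rho_i|\le\bar\rho$ such that the step $x_{k+1}-x_k$, written in an orthonormal eigenbasis of $H_k$, is the unique minimizer of (2), with $p=n$, on the box $\|y\|_\infty\le\bar\delta$.*

*Proof.* Let $y_i$ and $b_i$ be the coordinates of $x_{k+1}-x_k$ and $g_k$ in that basis. By (16) and the continuity of simple eigenspaces, $|y_i|\ge cr_k$ for some $c>0$.

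For $k\ge n$ we have $r_{k+1}\le\varepsilon r_k^2$, so Step 3 gives $b_i+\lambda_iy_i=O(r_k^2)$. Hence the numbers

$$\rho_i=-2(b_i+\lambda_iy_i)/y_i^2$$

are uniformly bounded, and they make $y$ a stationary point of (2). The eigenvalues $\lambda_i$ are bounded away from zero. Thus (2) is strictly convex on a box of fixed radius $\bar\delta$, and this box contains $y$ when $\varepsilon$ is small. □

## 4 Numerical values of the orders

Let $\mathcal C$ be any class of $C^6$ functions on $\mathbb R^n$ that contains the analytic functions. Say that a method *guarantees order $t$* if, for every $f\in\mathcal C$, every nondegenerate local minimizer $z$, and every starting point sufficiently close to $z$, it converges almost surely to $z$ with R-order at least $t$. Let $\tau_n$ be the supremum of the orders that can be guaranteed.

**Theorem 4.1** *For every $n\ge1$,*

$$\sigma_n\le\tau_n\le\omega_n<\sigma_n+6\cdot4^{-n}.$$

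*Moreover, $\tau_n=2+3\cdot2^{-n}+O(n4^{-n})$ as $n\to\infty$.*

*Proof.* The first two inequalities follow from Theorem 3.1 and Corollary 2.1. By (3),

$$\sigma_n-2=\frac3{\sigma_n^n},\qquad\omega_n-2=\frac3{\omega_n^n-1}<\frac3{2^n-1}.$$

Therefore

$$\omega_n-\sigma_n=\frac3{\omega_n^n}-\frac3{\sigma_n^n}+\frac{\omega_n-2}{\omega_n^n}<\frac3{2^n(2^n-1)}\le6\cdot4^{-n}.$$

Finally, $\sigma_n^n=2^n(1+O(n2^{-n}))$, which gives the expansion. □

Table 1 lists the roots of (3), rounded to three decimals.

Table 1: Bounds on the optimal order.

| $n$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\sigma_n$ (attained) | 3.000 | 2.486 | 2.260 | 2.078 | 2.003 |
| $\omega_n$ (upper bound) | 3.303 | 2.547 | 2.277 | 2.079 | 2.003 |

## 5 Final remarks

With one second-order evaluation per iteration, past information raises the attainable local order above two in every dimension. The gain is essentially halved by each additional variable. Unlimited memory, randomization and analyticity together add less than $6\cdot4^{-n}$ to what $n$ stored points and six continuous derivatives already provide. For the large problems considered in [1], a better secant formula therefore cannot raise the guaranteed order appreciably above two.

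These results concern exact arithmetic and nondegenerate minimizers. They do not limit the global benefits of cubic terms reported in [1, 5]. Algorithm 3.1 stores full Hessians, and its purpose is to show that the bound is nearly attained. The exact value of $\tau_n$ for $n\ge2$ remains open.
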